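\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,stmaryrd,mathpazo}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=(\roman*)}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Sn}{\mathfrak S_n}
\newcommand{\kkk}{{k\in\mathbb N}}
\newcommand{\bz}{\mathbf z}
\newcommand{\by}{\mathbf y}
\newcommand{\bs}{\mathbf s}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[1]{\llbracket #1\rrbracket}
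\allowdisplaybreaks

\begin{document}

\title{\textsf{Reshuffling the subspaces in Ryu and Malitsky-Tam splitting:
exact thresholds for strong convergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauschke, Singh, and Wang proved that the splitting algorithms of Ryu and of
Malitsky and Tam, when run on closed linear subspaces of a Hilbert space,
converge strongly to a projection onto the intersection. Neither algorithm
treats the subspaces symmetrically, yet this limit does not depend on their
order. We ask whether the order may be changed from one iteration to the next.

Weak convergence to the projection always survives. Strong convergence may
fail, even if every order recurs with bounded gaps and with the same frequency,
and we determine exactly how balanced the reshuffling has to be. For
deterministic schedules with bounded gaps, a discrepancy of order $\Delta_k$
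guarantees strong convergence \emph{if and only if}
$\sum_k 1/(k\Delta_k)=\infty$. For nondegenerate random schedules, a bias of at
most $\varepsilon_k$ guarantees almost sure strong convergence \emph{if and only
if} $\sum_k(\varepsilon_0+\cdots+\varepsilon_k)^{-2}=\infty$. Both thresholds
are the same for the two algorithms, for every relaxation parameter in $(0,1)$,
and for every admissible number $n\geq3$ of subspaces.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 41A50, 47H09, 65K05; Secondary 11K38, 47H05, 49M27, 60G42, 90C25.

\noindent{\bfseries Keywords:}
best approximation, discrepancy, intersection of subspaces, Malitsky-Tam
splitting, random reshuffling, Ryu splitting, strong convergence.
}

\section{Introduction}

In what follows,
\begin{equation}
\text{$U_1,\ldots,U_n$ are closed linear subspaces of a real Hilbert space $X$,}
\end{equation}
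where $n\geq3$, and $Z:=U_1\cap\cdots\cap U_n$. The algorithms of Ryu
\cite{Ryu} (for $n=3$) and of Malitsky and Tam \cite{MT} find a zero of a sum of
$n$ maximally monotone operators by iterating a map on $X^{n-1}$. Bauschke,
Singh, and Wang \cite{BSW} applied them to the normal cone operators of the
subspaces $U_j$. They showed that the resulting \emph{shadow sequence} converges
strongly to $P_Zp$, where $p$ is an explicit linear function of the starting
point. Strong convergence has since been established for linear relations
\cite{BMSW}, for graph splitting methods \cite{ABCL}, and for general
forward-backward schemes with variable relaxation \cite{DTT}. In these works,
each operator keeps its position in the algorithm forever.

For general monotone operators there is a good reason for this: the maps
belonging to different orders need not have a common fixed point. For subspaces,
however, all $n!$ orders lead to the same point $P_Zp$. \emph{Our goal is to
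decide when the subspaces can be reshuffled at every iteration without losing
strong convergence to $P_Zp$.}

Two classical methods suggest that reshuffling is harmless. For two subspaces,
the Douglas-Rachford algorithm tolerates arbitrary changes of order (see
Remark~\ref{r:DR}). Cyclic projections converge strongly however each sweep is
ordered, by Sakai's theorem on products in which every projector recurs with
bounded gaps \cite{Sakai}; see \cite{MCB,EM} for extensions. Unrestricted
products of projectors converge weakly \cite{AA}, and the examples without strong
convergence due to Paszkiewicz, Kopeck\'a, and M\"uller \cite{Pas,KM,KP}
necessarily neglect some subspace for arbitrarily long stretches. In our setting
every projector is used in every iteration.

Nevertheless, Ryu and Malitsky-Tam splitting can lose strong convergence. What
matters is how evenly the subspaces are spread over the $n$ positions.
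\begin{itemize}
\item Suppose that the orders recur with bounded gaps and that, after $k$
iterations, each subspace has occupied each position $k/n+O(\Delta_k)$ times,
where $(\Delta_k)$ is nondecreasing. This guarantees strong convergence if and
only if
\begin{equation}\label{e:test1}
\sum_{k\geq1}\frac1{k\Delta_k}=\infty
\end{equation}
(Theorems~\ref{t:det} and \ref{t:detneg}). Thus a discrepancy of order $\log k$
is safe, while one of order $(\log k)^{a}$ with $a>1$ is not.
\item Suppose that the orders are random, with probabilities bounded away from
zero, and that in iteration $k$ each subspace occupies each position with
conditional probability within $\varepsilon_k$ of $1/n$, where
$(\varepsilon_k)$ is nonincreasing. This guarantees almost sure strong
convergence if and only if
\begin{equation}\label{e:test2}
\sum_{k\geq1}\frac1{(\varepsilon_0+\cdots+\varepsilon_{k-1})^2}=\infty
\end{equation}
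(Theorems~\ref{t:ran} and \ref{t:ranneg}). Thus uniform reshuffling is safe, and
a bias of order $k^{-a}$ is safe precisely when $a\geq1/2$.
\end{itemize}
In contrast to the strong convergence theorems for products of averaged
operators in \cite{BNP}, no regularity of the subspaces is assumed. The role of
the order has been studied for the Douglas-Rachford algorithm in \cite{BM}, and
for randomly permuted ADMM in finite dimensions in \cite{SLY}, where averaging
over all orders also has a symmetrizing effect. We know of no earlier work on
the question considered here.

Section~\ref{sec:aux} contains facts on series and martingales, and
Section~\ref{sec:known} recalls the two algorithms. We prove the sufficiency of
\eqref{e:test1} and \eqref{e:test2} in Section~\ref{sec:main} and their
necessity in Section~\ref{sec:counter}. Section~\ref{sec:end} lists some
remaining questions.

Our terminology is that of \cite{BC}. We write $P_j:=P_{U_j}$ and
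$P_j^\perp:=\Id-P_j$, and $|E|$ is the largest absolute value of an entry of a
matrix $E$. From now on, the letter $C$ and the symbol $O(\cdot)$ involve
constants that depend only on the algorithm, on $n$, and on the relaxation
parameter $\lambda$. In particular, they never depend on the subspaces.

\section{Auxiliary results}\label{sec:aux}

\begin{fact}[\bf Hardy]\label{f:Hardy}
Let $(\delta_k)_\kkk$ be nonnegative and square summable, and set
$D_t:=\sum_{k<t}\delta_k$. Then $(D_t/t)_{t\geq1}$ is square summable.
\end{fact}
\begin{proof}
See \cite[Theorem~326]{HLP}.
\end{proof}

The first part of the next lemma, and its use to upgrade weak convergence, go
back to the work of Jones \cite{Jones} and Temlyakov \cite{Tem} on greedy
approximation.

\begin{lemma}\label{l:series}
Let $\delta_k$ and $D_t$ be as in Fact~\ref{f:Hardy}, and let $(\Delta_t)$ and
$(\Gamma_t)$ be positive and nondecreasing.
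\begin{enumerate}
\item If $\sum_t1/(t\Delta_t)=\infty$, then
$\liminf_t\Delta_t\delta_t(1+D_t)=0$.
\item If $\sum_t\Gamma_t^{-2}=\infty$, then
$\liminf_t\delta_t(\Gamma_t+D_t)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The series $\sum_t\delta_t(1+D_t)/t$ converges by Fact~\ref{f:Hardy} and
Cauchy-Schwarz. Its terms therefore cannot eventually dominate a positive
multiple of $1/(t\Delta_t)$.

(ii): We have $D_t^2\leq t\sum_k\delta_k^2$. If the claim were false, then
$\delta_t^2$ would eventually dominate a positive multiple of
$\min\{1/t,\Gamma_t^{-2}\}$. Cauchy's condensation test would give
$\sum_j\min\{1,2^j\Gamma_{2^j}^{-2}\}<\infty$, hence
$\sum_j2^j\Gamma_{2^j}^{-2}<\infty$, and so $\sum_t\Gamma_t^{-2}<\infty$.
\end{proof}

\begin{fact}\label{f:mart}
A martingale with values in a Hilbert space that is bounded in $L^2$ converges
strongly almost surely.
\end{fact}
\begin{proof}
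See, e.g., \cite[Chapter~2]{Pisier}.
\end{proof}

\section{Known results for a fixed order}\label{sec:known}

We treat both algorithms at once. Define a matrix $G\in\RR^{n\times(n-1)}$, which
also acts on $\bz=(z_1,\ldots,z_{n-1})\in X^{n-1}$, and a vector
$d\in\RR^{n-1}$ by
\begin{align*}
\text{Ryu ($n=3$):}\quad &G\bz=(z_1,\,z_2,\,-z_1-z_2), &d&=(1,0);\\
\text{Malitsky-Tam:}\quad
&G\bz=(z_1,\,z_2-z_1,\ldots,z_{n-1}-z_{n-2},\,-z_{n-1}), &d&=(1,\ldots,1).
\end{align*}
In both cases $G$ is injective, the components of $G\bz$ add up to $0$, and
$Gd=(1,0,\ldots,0,-1)$. For $w\in X$, set
\begin{equation}
\iota w:=(d_1w,\ldots,d_{n-1}w)
\quad\text{and}\quad
p(\bz):=\frac1{\|d\|^2}\sum_{i=1}^{n-1}d_iz_i,
\end{equation}
so that $\scal{\bz}{\iota w}=\|d\|^2\scal{p(\bz)}{w}$, $p(\iota w)=w$, and
$\|p(\bz)\|\leq\|\bz\|/\|d\|$.

An \emph{order} is a permutation $\sigma\in\Sn$; it puts $U_{\sigma(i)}$ in
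position $i$. Writing $G\bz=(g_1,\ldots,g_n)$, we define
$M_\sigma\bz:=(x_1,\ldots,x_n)$ by
\begin{equation}\label{e:M}
x_i=\begin{cases}
P_{\sigma(1)}(g_1),&\text{if $i=1$;}\\
P_{\sigma(i)}(g_i+x_{i-1}),&\text{if $2\leq i\leq n-1$;}\\
P_{\sigma(n)}(g_n+x_1+x_{n-1}),&\text{if $i=n$.}
\end{cases}
\end{equation}
Fix $0<\lambda<1$. The relaxed Ryu or Malitsky-Tam operator for the order
$\sigma$ is
\begin{equation}
T_\sigma:=\Id-\lambda G^\intercal M_\sigma.
\end{equation}
Let $u_i$ be the argument of the $i$th projector in \eqref{e:M} minus $x_i$.
Then
\begin{equation}\label{e:u}
x_i\in U_{\sigma(i)},\qquad u_i\in U_{\sigma(i)}^\perp,\qquad
u_1+\cdots+u_n=x_1-x_n.
\end{equation}
We shall also use the seminorm
$\rho_\sigma(\bz):=\big(\|x_1-x_n\|^2+\sum_{i<n}\|x_i-x_{i+1}\|^2\big)^{1/2}$,
which satisfies $\rho_\sigma(\bz)\leq C\|\bz\|$.

\begin{fact}[\bf Ryu and Malitsky-Tam]\label{f:descent}
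We have $\|\bz-T_\sigma\bz\|\leq\rho_\sigma(\bz)$ and
\begin{equation}
\|T_\sigma\bz\|^2\leq\|\bz\|^2-\lambda(1-\lambda)\rho_\sigma(\bz)^2.
\end{equation}
\end{fact}
\begin{proof}
This is the linear case of the basic estimates in \cite{Ryu,MT}. Indeed,
$\sum_i\scal{u_i}{x_i}=0$ can be rewritten as
$2\scal{\bz}{G^\intercal M_\sigma\bz}=\rho_\sigma(\bz)^2$, and
$\|G^\intercal M_\sigma\bz\|\leq\rho_\sigma(\bz)$.
\end{proof}

\begin{fact}[\bf Bauschke-Singh-Wang]\label{f:BSW}
For all $\sigma\in\Sn$ and $\bz_0\in X^{n-1}$, each component of
$M_\sigma T_\sigma^k\bz_0$ converges strongly to $P_Zp(\bz_0)$.
\end{fact}
\begin{proof}
See \cite[Section~4]{BSW}.
\end{proof}

\begin{remark}\label{r:DR}
The Douglas-Rachford operator $T=P_2P_1+P_2^\perp P_1^\perp$ is normal, its
powers converge pointwise to $P_{\Fix T}$, and interchanging the subspaces
replaces $T$ by $T^*$; see \cite{BBNPW}. Any product of $k$ factors from
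$\{T,T^*\}$ thus maps $x$ to a point at distance
$\|T^k(x-P_{\Fix T}x)\|$ from $P_{\Fix T}x$. For two subspaces, reshuffling
therefore has no effect on strong convergence.
\end{remark}

\section{Main results}\label{sec:main}

A \emph{schedule} is a sequence $(\sigma_k)_\kkk$ of orders. Together with
$\bz_0\in X^{n-1}$, it generates the \emph{governing sequence}
\begin{equation}
(\forall\kkk)\quad\bz_{k+1}:=T_{\sigma_k}\bz_k
\end{equation}
and the \emph{shadow sequence} $(M_{\sigma_k}\bz_k)_\kkk$. By
Fact~\ref{f:descent},
\begin{equation}\label{e:rhosum}
\|\bz_k\|\leq\|\bz_0\|\quad\text{and}\quad
\sum_k\rho_{\sigma_k}(\bz_k)^2\leq C\|\bz_0\|^2.
\end{equation}

\subsection{Arbitrary schedules}

\begin{proposition}\label{p:weak}
For every schedule, each component of the shadow sequence converges weakly to
$P_Zp(\bz_0)$. The convergence is strong if $U_1^\perp+\cdots+U_n^\perp$ is
closed.
\end{proposition}
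\begin{proof}
Every $P_j$ leaves $Z$ and $Z^\perp$ invariant, so by linearity it suffices to
consider two cases. If $\bz_0\in Z^{n-1}$, then all projectors act as the
identity, the schedule is irrelevant, and Fact~\ref{f:BSW} applies. If
$\bz_0\in(Z^\perp)^{n-1}$, then any fixed component $(a_k)$ of the shadow
sequence is bounded and lies in $Z^\perp$. By \eqref{e:rhosum},
$P_j^\perp a_k\to0$ for every $j$. All weak cluster points of $(a_k)$ thus belong
to $Z\cap Z^\perp=\{0\}$. If $\sum_jU_j^\perp$ is closed, then
$x\mapsto(P_j^\perp x)_j$ is bounded below on $Z^\perp$ by the closed range
theorem, and so $a_k\to0$.
\end{proof}

\subsection{How the operator depends on the order}

We associate with $\bz\in X^{n-1}$ the vectors
\begin{equation}
\bar x:=P_nz_1,\qquad
(\bar u_1,\ldots,\bar u_n):=G(\bz-\iota\bar x)
=(g_1-\bar x,\,g_2,\ldots,g_{n-1},\,g_n+\bar x),
\end{equation}
which do not depend on any order and satisfy $\sum_i\bar u_i=0$. We then set
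\begin{equation}
\sn{\bz}:=\max_{1\leq i,j\leq n}\max\big\{\|P_j^\perp\bar x\|,\|P_j\bar u_i\|\big\}.
\end{equation}
This is a seminorm with $\sn{\bz}\leq C\|\bz\|$, and its kernel is
\begin{equation}
F:=\iota(Z)\oplus\big(U_1^\perp\cap\cdots\cap U_n^\perp\big)^{n-1}.
\end{equation}

Call $\mathcal R\subseteq\Sn$ \emph{rich} if for all $i,j$ some
$\sigma\in\mathcal R$ satisfies $\sigma(i)=j$, and if the graph on
$\{1,\ldots,n\}$ with edges $\{\sigma(1),\sigma(n)\}$, $\sigma\in\mathcal R$, is
connected. Both $\Sn$ and the set of the $n$ cyclic shifts are rich.

\begin{lemma}\label{l:seminorm}
Let $\bz\in X^{n-1}$.
\begin{enumerate}
\item For every order $\sigma$ and every $i$, we have
$\|x_i-\bar x\|+\|u_i-\bar u_i\|\leq C\sn{\bz}$. In particular,
$\|\bz-T_\sigma\bz\|\leq\rho_\sigma(\bz)\leq C\sn{\bz}$.
\item If $\mathcal R$ is rich, then
$\sn{\bz}\leq C\max_{\sigma\in\mathcal R}\rho_\sigma(\bz)$.
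\end{enumerate}
\end{lemma}
\begin{proof}
(i): The argument of the $i$th projector in \eqref{e:M} is
$\bar x+\bar u_i+r_i$, where $r_1=0$, $r_i=x_{i-1}-\bar x$ for $1<i<n$, and
$r_n=(x_1-\bar x)+(x_{n-1}-\bar x)$. Hence
\begin{equation}
x_i-\bar x=-P_{\sigma(i)}^\perp\bar x+P_{\sigma(i)}\bar u_i+P_{\sigma(i)}r_i
\quad\text{and}\quad u_i-\bar u_i=r_i-(x_i-\bar x),
\end{equation}
and the claim follows by induction on $i$.

(ii): Denote the maximum by $\rho$. For $\sigma\in\mathcal R$ and $1<i<n$,
\eqref{e:M} gives $P_{\sigma(i)}g_i=P_{\sigma(i)}(x_i-x_{i-1})$. By richness,
\begin{equation}\label{e:middle}
\|P_jg_i\|\leq\rho\quad\text{for $1<i<n$ and all $j$.}
\end{equation}
Since $\sum_ig_i=0$, we get $P_j(g_1+g_n)=O(\rho)$ for all $j$. Moreover,
$P_{\sigma(n)}g_n+x_n=P_{\sigma(n)}(2x_n-x_1-x_{n-1})=O(\rho)$. Therefore
\begin{equation}
P_{\sigma(n)}g_1=x_n+O(\rho)=x_1+O(\rho)=P_{\sigma(1)}g_1+O(\rho).
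\end{equation}
Connectedness and $g_1=z_1$ now yield $P_jg_1-\bar x=O(\rho)$ for all $j$.
Applying $P_j^\perp$ and $P_j$, we obtain $P_j^\perp\bar x=O(\rho)$ and
$P_j\bar u_1=O(\rho)$. The remaining vectors $\bar u_i$ are covered by
\eqref{e:middle} and $\sum_i\bar u_i=0$.
\end{proof}

Let $E_\sigma\in\RR^{n\times n}$ be the centred permutation matrix of $\sigma$:
its $(i,j)$ entry is $1-1/n$ if $\sigma(i)=j$, and $-1/n$ otherwise. For
$E\in\RR^{n\times n}$, define the bilinear form
\begin{equation}\label{e:beta}
\beta_E(\bz,\bz'):=\lambda\sum_{i,j}E_{ij}
\Big(\scal{\bar x}{P_j\bar u_i'}+\scal{\bar u_i}{P_j^\perp\bar x'}\Big),
\end{equation}
where primed vectors are associated with $\bz'$. It is linear in $E$, and
\begin{equation}\label{e:betabound}
|\beta_E(\bz,\bz')|\leq C\,|E|\,\|\bz\|\,\sn{\bz'}.
\end{equation}
The following expansion drives both the convergence proofs and the
counterexamples. Its main term sees the order only through $E_\sigma$, and it
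cancels over any family of orders that fills the positions evenly.

\begin{lemma}[\bf key expansion]\label{l:key}
For all $\sigma\in\Sn$ and $\bz,\bz'\in X^{n-1}$,
\begin{equation}
\scal{\bz-T_\sigma\bz}{\bz'}=\beta_{E_\sigma}(\bz,\bz')+O\big(\sn{\bz}\sn{\bz'}\big).
\end{equation}
\end{lemma}
\begin{proof}
Using \eqref{e:u} and then Lemma~\ref{l:seminorm}(i), we obtain
\begin{subequations}
\begin{align}
\scal{M_\sigma\bz}{G\bz'}
&=\sum_i\scal{x_i}{\bar u_i'}+\scal{x_1-x_n}{\bar x'}\\
&=\sum_i\Big(\scal{x_i}{P_{\sigma(i)}\bar u_i'}
 +\scal{u_i}{P_{\sigma(i)}^\perp\bar x'}\Big)\\
&=\sum_i\Big(\scal{\bar x}{P_{\sigma(i)}\bar u_i'}
 +\scal{\bar u_i}{P_{\sigma(i)}^\perp\bar x'}\Big)+O\big(\sn{\bz}\sn{\bz'}\big).
\end{align}
\end{subequations}
After multiplication by $\lambda$, this is the claim for the uncentred
permutation matrix. Because $\sum_i\bar u_i=\sum_i\bar u_i'=0$, subtracting
$1/n$ from every entry does not change \eqref{e:beta}.
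\end{proof}

\begin{lemma}\label{l:crit}
Suppose that $\sn{\bz_k}\to0$, and set $\by_k:=\bz_k-P_F\bz_0$.
\begin{enumerate}
\item We have $\sn{\by_k}=\sn{\bz_k}$ and $\by_k\weakly0$.
\item If $\liminf_t|\scal{\bz_0-\bz_t}{\by_t}|=0$, then $\bz_k\to P_F\bz_0$.
\item If $(\bz_k)$ converges strongly, then each component of the shadow sequence
converges strongly to $P_Zp(\bz_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The identity holds because $F$ is the kernel of the seminorm. By
Lemma~\ref{l:seminorm}(i), the points of $F$ are fixed by each of the linear
nonexpansive maps $T_\sigma$, hence also by their adjoints. Thus
$\by_k\in F^\perp$. Every weak cluster point of the bounded sequence $(\by_k)$
also lies in $F$, since $\sn{\cdot}$ is weakly lower semicontinuous.

(ii): The sequence $(\|\by_t\|)$ is nonincreasing, and
$\|\by_t\|^2=\scal{\by_0}{\by_t}-\scal{\bz_0-\bz_t}{\by_t}$. Now use (i).

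(iii): The shadow sequence converges strongly by Lemma~\ref{l:seminorm}(i), and
Proposition~\ref{p:weak} identifies its limit.
\end{proof}

\subsection{Deterministic schedules}

A schedule is \emph{intermittent} if, for some $L$, any $L$ consecutive orders
form a rich set. Its \emph{discrepancy} at time $k$ is $|S_k|$, where
\begin{equation}
S_k:=\sum_{l<k}E_{\sigma_l};\quad\text{that is,}\quad
|S_k|=\max_{i,j}\Big|\#\{l<k\mid\sigma_l(i)=j\}-\frac kn\Big|.
\end{equation}

\begin{lemma}\label{l:energy}
For an intermittent schedule, $\sum_k\sn{\bz_k}^2\leq CL^2\|\bz_0\|^2$.
\end{lemma}
\begin{proof}
If $k\leq l<k+L$, then
$\rho_{\sigma_l}(\bz_k)\leq\rho_{\sigma_l}(\bz_l)+C\|\bz_k-\bz_l\|
\leq C\sum_{t=k}^{k+L-1}\rho_{\sigma_t}(\bz_t)$. By
Lemma~\ref{l:seminorm}(ii), a bound of the same form holds for $\sn{\bz_k}$.
Square it, sum over $k$, and use \eqref{e:rhosum}.
\end{proof}

\begin{theorem}[\bf main result on deterministic schedules]\label{t:det}
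Let $(\Delta_k)_{k\geq1}$ be a nondecreasing sequence in $[1,\infty)$ that
satisfies \eqref{e:test1}. Suppose that the schedule is intermittent and that
$\sup_{k\geq1}|S_k|/\Delta_k<\infty$. Then, for every $\bz_0\in X^{n-1}$,
\begin{equation}\label{e:strong}
\bz_k\to P_F\bz_0\quad\text{and}\quad
M_{\sigma_k}\bz_k\to\big(P_Zp(\bz_0),\ldots,P_Zp(\bz_0)\big).
\end{equation}
\end{theorem}
\begin{proof}
After multiplying $(\Delta_k)$ by a constant, we may assume that
$|S_k|\leq\Delta_k$. Set $\delta_k:=\sn{\bz_k}$ and $D_t:=\sum_{k<t}\delta_k$. By
Lemma~\ref{l:energy}, $(\delta_k)$ is square summable. Lemma~\ref{l:key} and
summation by parts give
\begin{subequations}
\begin{align}
\scal{\bz_0-\bz_t}{\by_t}
&=\sum_{k<t}\beta_{S_{k+1}-S_k}(\bz_k,\by_t)+O(D_t\delta_t)\\
&=\beta_{S_t}(\bz_t,\by_t)+\sum_{k<t}\beta_{S_{k+1}}(\bz_k-\bz_{k+1},\by_t)
 +O(D_t\delta_t).
\end{align}
\end{subequations}
In view of \eqref{e:betabound} and $\|\bz_k-\bz_{k+1}\|\leq C\delta_k$, we deduce
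that
\begin{equation}
|\scal{\bz_0-\bz_t}{\by_t}|\leq C\Delta_t\delta_t\big(\|\bz_0\|+D_t\big).
\end{equation}
Lemmas~\ref{l:series}(i) and \ref{l:crit} complete the proof.
\end{proof}

\begin{example}
Theorem~\ref{t:det} applies to the following schedules.
\begin{enumerate}
\item Split the iterations into groups of $n$, and use every cyclic shift once
in each group, in any succession. The discrepancy is bounded.
\item Let $\varphi$ be the golden ratio and let
$\sigma_k(i)\equiv i+\lfloor nk\varphi\rfloor\pmod n$. An irrational rotation
visits each arc with bounded gaps, so this schedule is intermittent. Its
discrepancy is $O(\log k)$ by \cite[Chapter~2, Theorem~3.4]{KN}.
\end{enumerate}
\end{example}

\subsection{Random schedules}

Independent uniformly distributed orders have unbounded gaps, and their
discrepancy is of order $\sqrt k$. They are thus far outside the scope of
Theorem~\ref{t:det}.

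Given a random schedule, let $\mu_k$ be the conditional law of $\sigma_k$ given
$\sigma_0,\ldots,\sigma_{k-1}$. We do not assume independence. The schedule is
\emph{nondegenerate} if, for some constant $\kappa>0$, the set
$\{\sigma\mid\mu_k(\sigma)\geq\kappa\}$ is almost surely rich for every $k$. It
has \emph{bias at most} $(\varepsilon_k)$ if, almost surely,
\begin{equation}
(\forall\kkk)\quad
\Big|\sum_\sigma\mu_k(\sigma)E_\sigma\Big|
=\max_{i,j}\Big|\mu_k\{\sigma\mid\sigma(i)=j\}-\frac1n\Big|\leq\varepsilon_k.
\end{equation}
For a nondegenerate schedule, Fact~\ref{f:descent} and
Lemma~\ref{l:seminorm}(ii) show that
$\kappa\,\EE\sn{\bz_k}^2\leq C\,\EE(\|\bz_k\|^2-\|\bz_{k+1}\|^2)$. Hence
\begin{equation}\label{e:ranenergy}
\EE\sum_k\sn{\bz_k}^2\leq C\kappa^{-1}\|\bz_0\|^2.
\end{equation}

\begin{theorem}[\bf main result on random schedules]\label{t:ran}
Let $(\varepsilon_k)_\kkk$ be a nonincreasing sequence in $(0,1]$ that satisfies
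\eqref{e:test2}. Suppose that the schedule is nondegenerate and has bias at most
$(\varepsilon_k)$. Then, for every $\bz_0\in X^{n-1}$, \eqref{e:strong} holds
almost surely.
\end{theorem}
\begin{proof}
Define $\delta_k$ and $D_t$ as in the previous proof, and set
$\Gamma_t:=\sum_{k<t}\varepsilon_k$. The martingale
\begin{equation}
\bs_t:=\sum_{k<t}\Big(\bz_{k+1}-\sum_\sigma\mu_k(\sigma)T_\sigma\bz_k\Big)
\end{equation}
has increments of norm at most $C\delta_k$, so it is bounded in $L^2$ by
\eqref{e:ranenergy}. By Fact~\ref{f:mart} and \eqref{e:ranenergy}, it is almost
sure that $(\bs_t)$ converges strongly and $(\delta_k)$ is square summable. Fix
such an outcome. Then $\by_t\weakly0$ and hence $\scal{\bs_t}{\by_t}\to0$. On the
other hand,
\begin{equation}
\bz_0-\bz_t+\bs_t=\sum_{k<t}\sum_\sigma\mu_k(\sigma)(\bz_k-T_\sigma\bz_k).
\end{equation}
Lemma~\ref{l:key} and \eqref{e:betabound} therefore yield
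\begin{equation}
|\scal{\bz_0-\bz_t}{\by_t}|\leq|\scal{\bs_t}{\by_t}|
+C\delta_t\big(\|\bz_0\|\Gamma_t+D_t\big).
\end{equation}
Now apply Lemmas~\ref{l:series}(ii) and \ref{l:crit}.
\end{proof}

\begin{example}
Independent orders drawn uniformly from $\Sn$, or uniformly from the cyclic
shifts, have no bias, so Theorem~\ref{t:ran} applies. The theorem also tolerates
an adversary who watches the iterates and perturbs the uniform law by
$O(\sqrt{(\log k)/k})$, as long as the schedule stays nondegenerate.
\end{example}

\subsection{Consistent affine subspaces}

Let $v\in X$ and replace each $U_j$ by $v+U_j$. Since $Gd=(1,0,\ldots,0,-1)$,
induction in \eqref{e:M} shows that the affine version of $M_\sigma$ maps
$\bz+\iota v$ to $M_\sigma\bz+(v,\ldots,v)$. The affine version of $T_\sigma$ thus
maps $\bz+\iota v$ to $T_\sigma\bz+\iota v$. The translation is the same for all
orders. Consequently, the convergence results of this section carry over to
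closed affine subspaces with a common point.

\section{Counterexamples}\label{sec:counter}

We now show that neither \eqref{e:test1} nor \eqref{e:test2} can be weakened. As
in the constructions of Hundal \cite{Hundal} and in \cite{Pas,KM,KP}, we carry
the iterates along an orthonormal sequence with little loss of norm. Here the
transport comes from the main term in Lemma~\ref{l:key}, which allows a slightly
unbalanced schedule to imitate rotations.

\subsection{Imitating rotations}

Let $X=\ell^2$, with standard basis $(e_i)_{i\geq0}$. Let $X_0$ and $X_1$ be the
closed spans of the basis vectors with even and with odd index, respectively.
Given \emph{weights} $\omega_i\in(0,1]$, define $K_1$ and $K_2$ by $K_2e_0:=0$
and
\begin{equation}
K_re_i:=\omega_ie_{i+1},\quad K_re_{i+1}:=-\omega_ie_i,\quad\text{where }
r=\begin{cases}1,&\text{if $i$ is even;}\\2,&\text{if $i$ is odd.}\end{cases}
\end{equation}
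We refer to the plane $\spn\{e_i,e_{i+1}\}$ as \emph{edge $i$}, and to $r$ as its
\emph{type}. Thus $\exp(sK_r)$ rotates every edge $i$ of type $r$ by the angle
$s\omega_i$. Each $K_r$ is skew, has norm at most $1$, and maps $X_0$ into $X_1$
and $X_1$ into $X_0$. Write $|w|_K:=\|K_1w\|+\|K_2w\|$. Our subspaces are
\begin{equation}\label{e:spaces}
U_1:=(\Id+K_1)X_0,\qquad U_2:=(\Id+K_2)X_0,\qquad U_3=\cdots=U_n:=X_0.
\end{equation}
They are closed, being graphs of bounded operators. Moreover, $Z=\{0\}$ because
$K_1$ is injective.

Let $r\in\{1,2\}$, $\xi\in X_0$, and $\eta\in X_1$. Skewness gives
$(\Id+K_r)X_1\subseteq U_r^\perp$, whence
\begin{equation}\label{e:PK}
P_r^\perp\xi=-P_r^\perp K_r\xi\quad\text{and}\quad P_r\eta=-P_rK_r\eta.
\end{equation}
Pairing $\xi$ with $(\Id+K_r)K_r\xi\in U_r^\perp$, and $\eta$ with
$(\Id+K_r)K_r\eta\in U_r$, we also find
\begin{equation}\label{e:KP}
\|K_r\xi\|\leq2\|P_r^\perp\xi\|\quad\text{and}\quad\|K_r\eta\|\leq2\|P_r\eta\|.
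\end{equation}

The vector $c:=G(G^\intercal G)^{-1}d$ is rational, its entries add up to $0$,
and $G^\intercal c=d$. With $f_1,\ldots,f_n$ the standard basis of $\RR^n$, set
\begin{equation}
E^{(r)}:=c\,(f_n-f_r)^\intercal=\sum_{i<n}c_i(f_i-f_n)(f_n-f_r)^\intercal.
\end{equation}
Each matrix $(f_i-f_n)(f_n-f_r)^\intercal$ equals $E_\sigma-E_{\sigma'}$, where
$\sigma(i)=n$, $\sigma(n)=r$, and $\sigma'$ arises by interchanging these two
values. We can thus fix an integer $m\geq1$ and functions
$\nu_1,\nu_2\colon\Sn\to\mathbb Z$, independent of the weights, such that
\begin{equation}\label{e:nu}
\sum_\sigma\nu_r(\sigma)=0\quad\text{and}\quad
\sum_\sigma\nu_r(\sigma)E_\sigma=mE^{(r)}.
\end{equation}
Set $N:=1+\max_{r,\sigma}|\nu_r(\sigma)|$, $L_0:=N\,n!$, and $\tau:=\lambda m$.
The \emph{block} $(r,\pm)$ is a fixed list of $L_0$ orders in which each $\sigma$
occurs $N\pm\nu_r(\sigma)\geq1$ times.

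\begin{lemma}\label{l:imitate}
Let $\bz\in X^{n-1}$, $w\in X$, and $r\in\{1,2\}$. Suppose that either
\begin{enumerate}
\item $s=\pm1$, and $\bz^+$ is obtained from $\bz$ by running through the block
$(r,\pm)$; or
\item $0\leq s\leq1/L_0$, and
$\bz^+=\sum_\sigma\big(1/n!+s\nu_r(\sigma)\big)T_\sigma\bz$.
\end{enumerate}
Then, with $w^+:=\exp(s\tau K_r)w$,
\begin{equation}\label{e:imitate}
\scal{p(\bz^+)}{w^+}=\scal{p(\bz)}{w}+O\big(\sn{\bz}\,|w^+|_K\big).
\end{equation}
Furthermore, for every unit vector $e\in X_0$ and every order $\sigma$, each
component $x_i$ of $M_\sigma\bz$ satisfies
\begin{equation}\label{e:shadowlarge}
\|x_i\|\geq\scal{p(\bz)}{e}-C\sn{\bz}.
\end{equation}
\end{lemma}
\begin{proof}
Write $p:=p(\bz)$ and $q:=p-\bar x$. From $G^\intercal c=d$ we get
\begin{equation}\label{e:c}
\sum_ic_i\bar u_i=\|d\|^2q\quad\text{and}\quad c_1-c_n=\scal{c}{Gd}=\|d\|^2.
\end{equation}
In particular, $\|P_jq\|\leq C\sn{\bz}$ for all $j$. Since
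$\scal{q}{e}=\scal{P_nq}{e}$, Lemma~\ref{l:seminorm}(i) gives
\eqref{e:shadowlarge}. Next, $p=\bar x+P_nq+P_n^\perp q$, where $\bar x\in X_0$,
$P_n^\perp q\in X_1$, and $\|P_rP_n^\perp q\|\leq\|P_rq\|+\|P_nq\|$. Thus
\eqref{e:KP} yields
\begin{equation}\label{e:Kp}
\|K_rp\|\leq C\sn{\bz}.
\end{equation}

Write $w^+=\xi+\eta$ with $\xi\in X_0$ and $\eta\in X_1$, and set
$\bz':=\iota w^+$. Then $\bar x'=\xi$ and
$(\bar u_i')_i=(\eta,0,\ldots,0,-\eta)$, so $\sn{\bz'}\leq|w^+|_K$ by
\eqref{e:PK}. Because $P_n\eta=P_n^\perp\xi=0$, only column $r$ of $E^{(r)}$
contributes to \eqref{e:beta}. By \eqref{e:c} and \eqref{e:PK},
\begin{subequations}\label{e:betaK}
\begin{align}
\beta_{E^{(r)}}(\bz,\bz')
&=-\lambda\|d\|^2\big(\scal{\bar x}{P_r\eta}+\scal{q}{P_r^\perp\xi}\big)\\
&=\lambda\|d\|^2\big(\scal{P_r\bar x}{K_r\eta}+\scal{P_r^\perp q}{K_r\xi}\big)\\
&=\lambda\|d\|^2\scal{p}{K_rw^+}+O\big(\sn{\bz}\,|w^+|_K\big).
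\end{align}
\end{subequations}
The last step uses $\scal{\bar x}{K_r\xi}=0$ and
$\scal{q}{K_r\eta}=\scal{P_nq}{K_r\eta}$, together with the fact that
$P_r^\perp\bar x$, $P_rq$, and $P_nq$ are $O(\sn{\bz})$.

In both cases we have
\begin{equation}\label{e:step}
\scal{\bz-\bz^+}{\bz'}=sm\,\beta_{E^{(r)}}(\bz,\bz')+O\big(\sn{\bz}\sn{\bz'}\big).
\end{equation}
In case (ii), this follows from Lemma~\ref{l:key}, \eqref{e:nu}, and
$\sum_\sigma E_\sigma=0$. In case (i), induction with Lemma~\ref{l:seminorm}(i)
shows that each of the $L_0$ intermediate iterates $\tilde\bz$ satisfies
$\|\tilde\bz-\bz\|\leq C\sn{\bz}$ and $\sn{\tilde\bz}\leq C\sn{\bz}$. We apply
Lemma~\ref{l:key} to each of them, replace $\tilde\bz$ by $\bz$ in the main term
using \eqref{e:betabound}, and sum over the block.

Combining \eqref{e:betaK} with \eqref{e:step} and dividing by $\|d\|^2$, we
obtain
\begin{equation}
\scal{p(\bz^+)}{w^+}=\scal{p}{w^+-s\tau K_rw^+}+O\big(\sn{\bz}\,|w^+|_K\big).
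\end{equation}
Finally, $w=\exp(-s\tau K_r)w^+$, and
$|\scal{p}{K_r^lw^+}|\leq\|K_rp\|\,\|K_rw^+\|$ for $l\geq2$. Summing the
exponential series and using \eqref{e:Kp} gives \eqref{e:imitate}.
\end{proof}

\subsection{Deterministic schedules}

A schedule of small discrepancy must undo each rotation soon after performing
it. We therefore move by means of group commutators, a standard device in
geometric control.

\begin{theorem}[\bf necessity of \eqref{e:test1}]\label{t:detneg}
Let $(\Delta_k)_{k\geq1}$ be a nondecreasing sequence in $[1,\infty)$ with
$\sum_k1/(k\Delta_k)<\infty$. Then there are closed subspaces
$U_1,\ldots,U_n$ of $\ell^2$ with $Z=\{0\}$, a point $x_0\in\ell^2$, and a
schedule such that the following hold:
\begin{enumerate}
\item All $n!$ orders occur in any $2L_0$ consecutive iterations.
\item $\sup_{k\geq1}|S_k|/\Delta_k<\infty$.
\item For $\bz_0=\iota x_0$, neither the governing sequence nor any component of
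the shadow sequence converges strongly.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: The weights.}
By condensation, $\sum_j1/\Delta_{2^j}<\infty$. Let $b_j$ be the largest power of
$2$ not exceeding $\Delta_{2^j}$, and set $v_0:=1$ and
$v_{j+1}:=\min\{2v_j,b_{j+1}\}$. Each $v_j$ is a power of $2$, and
\begin{equation}
v_j\leq v_{j+1}\leq2v_j,\qquad v_j\leq\min\{2^j,\Delta_{2^j}\},\qquad
\sum_j\frac1{v_j}<\infty;
\end{equation}
the series converges because $1/v_{j+1}\leq1/(2v_j)+1/b_{j+1}$. Set
\begin{equation}
\theta_j:=4^{-j},\qquad h_j:=4v_{j+1},\qquad
\alpha_j:=h_j\theta_j\leq8v_j\theta_j\leq2^{3-j},\qquad
\ell_j:=\Big\lceil\frac{\pi}{4\alpha_j^2}\Big\rceil.
\end{equation}
Let $J\geq9$ be an integer, to be chosen at the end; no constant below depends on
it. For $j\geq J$, set $i(j):=3(j-J)$ and
\begin{equation}
\omega_{i(j)}=\omega_{i(j)+2}:=\frac{\theta_j}{\tau},\qquad
\omega_{i(j)+1}:=\frac{\pi}{2\tau v_j}.
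\end{equation}
These weights lie in $(0,1]$ when $J$ is large. We use the subspaces
\eqref{e:spaces}.

\emph{Step 2: A commutator that turns $e_{i(j)}$ towards $e_{i(j+1)}$.}
Fix $j\geq J$ and abbreviate $i=i(j)$ and $\alpha=\alpha_j$. (If $j=J$, omit
below all vectors and edges with a negative index.) Let $r$ be the type of edge
$i$ and let $r'$ be the other type. Set
\begin{equation}
V:=\exp(\tau K_r),\quad V':=\exp(\tau K_{r'}),\quad
A:=V^{h_j},\quad B:=(V')^{v_j}.
\end{equation}
The operator $A$ rotates the edges $i$ and $i+2$ by $\alpha$. It rotates the
edges $i-2$ and $i+4$ by $2\pi v_{j+1}/v_{j-1}$ and by $2\pi$, respectively, so it
is the identity on them. The operator $B$ rotates the edge $i+1$ by $\pi/2$, and
the edges $i-1$ and $i+3$ by angles at most $4v_j\theta_j\leq\alpha$. Hence
\begin{equation}
H:=\spn\{e_{i-1},\ldots,e_{i+4}\}
\end{equation}
is invariant under $A^{\pm1}$ and $B^{\pm1}$. On $H$, we have
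$A=\exp(\alpha\Lambda)$ and $B=R+O(\alpha)$. Here $R$ is the quarter turn of edge
$i+1$ that fixes the other basis vectors. The skew operators $\Lambda$ and
$\Lambda':=R\Lambda R^{-1}$ vanish at $e_{i-1}$ and $e_{i+4}$, and otherwise they
act as follows:
\begin{equation}
\begin{array}{c|cccc}
&e_i&e_{i+1}&e_{i+2}&e_{i+3}\\\hline
\Lambda&e_{i+1}&-e_i&e_{i+3}&-e_{i+2}\\
\Lambda'&e_{i+2}&-e_{i+3}&-e_i&e_{i+1}
\end{array}
\end{equation}
Thus the skew operator $\Omega:=\Lambda\Lambda'-\Lambda'\Lambda$ satisfies
$\Omega e_i=2e_{i+3}$ and $\Omega e_{i+3}=-2e_i$. Define
\begin{equation}\label{e:W}
W_j:=A\,(BAB^{-1})\,A^{-1}\,(BA^{-1}B^{-1}).
\end{equation}
On $H$, we have $BAB^{-1}=\exp(\alpha B\Lambda B^{-1})$ and
$B\Lambda B^{-1}=\Lambda'+O(\alpha)$. Expanding the four exponentials therefore
gives $W_j=\exp(\alpha^2\Omega)+O(\alpha^3)$ on $H$. Both $W_j$ and
$\exp(\alpha^2\Omega)$ are isometries of $H$, so the errors add up under
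iteration:
\begin{equation}\label{e:turn}
W_j^le_i=\cos(2l\alpha^2)e_i+\sin(2l\alpha^2)e_{i+3}+O(\alpha)
\quad\text{for $0\leq l\leq\ell_j$.}
\end{equation}
In particular, $W_j^{\ell_j}e_i=e_{i+3}+O(\alpha)$.

\emph{Step 3: The cost of this turn.}
By \eqref{e:W}, $W_j$ is a product of $4h_j+4v_j\leq5h_j$ factors $V^{\pm1}$ and
$(V')^{\pm1}$. Apply the factors of $W_j^{\ell_j}$ one at a time, from right to
left, to $w_0:=e_i$, and call the results $w_1,w_2,\ldots$. We claim that
\begin{equation}\label{e:cost}
\sum_b|w_b|_K^2\leq\frac{C}{v_j}.
\end{equation}
After each complete factor $A^{\pm1}$ or $B^{\pm1}$, the current vector lies in
$H$. Hence every $w_b$ lies in $H':=\spn\{e_{i-2},\ldots,e_{i+5}\}$. The weights
of the edges $i-3,\ldots,i+5$ are at most $C/v_j$, so $|y|_K\leq C\|y\|/v_j$ for
$y\in H'$.

A unit vector $\hat w\in\spn\{e_i,e_{i+3}\}$ only meets the edges
$i-1,i,i+2,i+3$. It therefore satisfies the better bound
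$|\hat w|_K\leq C\theta_j$, and each factor moves it by at most $C\theta_j$. A
product of at most $5h_j$ of these isometries moves it by at most $C\alpha$.
Together with \eqref{e:turn}, this shows that every $w_b$ is within $C\alpha$ of
such a vector $\hat w$. Consequently,
\begin{equation}
|w_b|_K\leq C\theta_j+C\alpha/v_j\leq C\theta_j.
\end{equation}
There are at most $5h_j\ell_j\leq C/(v_j\theta_j^2)$ factors, and
\eqref{e:cost} follows.

\emph{Step 4: The schedule.}
Replace each factor $\exp(\pm\tau K_1)$ or $\exp(\pm\tau K_2)$ of $W_j^{\ell_j}$,
in the order of application, by the block $(1,\pm)$ or $(2,\pm)$. Call the
resulting list of orders \emph{stage $j$}. The schedule consists of the stages
$J,J+1,\ldots$, and we denote by $k_j$ the time at which stage $j$ begins. Every
block contains all orders, which proves (i).

In $W_j$, the exponents of $V$ add up to zero, and so do those of $V'$. Hence
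$S_k=0$ whenever a copy of $W_j$ has been completed, and
$|S_k|\leq5h_jL_0\leq Cv_j$ throughout stage $j$. If $j>J$, then
$k_j\geq\ell_{j-1}\geq\pi4^{j-5}\geq2^j$. So $v_j\leq\Delta_{2^j}\leq\Delta_k$
throughout stage $j$. Since stage $J$ is finite, (ii) holds.

\emph{Step 5: The iterates.}
Let $x_0:=e_0$. By (i) and Lemma~\ref{l:energy}, $\sum_k\sn{\bz_k}^2\leq C$. Set
$a_j:=\scal{p(\bz_{k_j})}{e_{i(j)}}$, so that $a_J=1$. We add up
\eqref{e:imitate} over the blocks of stage $j$, with the vectors $w_b$ from
Step~3. The last of these vectors is $e_{i(j+1)}+O(\alpha_j)$, and
$\|p(\bz_k)\|\leq1$. Thus \eqref{e:cost} and Cauchy-Schwarz give
\begin{equation}
|a_{j+1}-a_j|\leq C\alpha_j
+\frac{C}{\sqrt{v_j}}\Big(\sum_{k_j\leq k<k_{j+1}}\sn{\bz_k}^2\Big)^{1/2}.
\end{equation}
Summing over the stages and using Cauchy-Schwarz once more, we obtain
\begin{equation}
\sup_{j\geq J}|a_j-1|\leq C\sum_{j\geq J}\alpha_j
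+C\Big(\sum_{j\geq J}\frac1{v_j}\Big)^{1/2}.
\end{equation}
Choose $J$ so large that the right side is at most $1/2$. When $j-J$ is even, we
have $e_{i(j)}\in X_0$. By \eqref{e:shadowlarge}, the norm of each component of
the shadow sequence then has limit superior at least $1/2$. But its weak limit is
$0$ by Proposition~\ref{p:weak}. In view of Lemma~\ref{l:crit}(iii), this proves
(iii).
\end{proof}

\subsection{Random schedules}

\begin{theorem}[\bf necessity of \eqref{e:test2}]\label{t:ranneg}
Let $(\varepsilon_k)_\kkk$ be a nonincreasing sequence in $(0,1]$ for which the
series in \eqref{e:test2} converges. Then there are closed subspaces
$U_1,\ldots,U_n$ of $\ell^2$ with $Z=\{0\}$, a point $x_0\in\ell^2$, and
independent orders $\sigma_k$ with laws $\mu_k$ such that the following hold:
\begin{enumerate}
\item $\mu_k(\sigma)\geq1/(2\,n!)$ for all $\sigma$, and
$\sum_\sigma|\mu_k(\sigma)-1/n!|\leq\varepsilon_k$. In particular, the schedule
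is nondegenerate and has bias at most $(\varepsilon_k)$.
\item For $\bz_0=\iota x_0$, almost surely neither the governing sequence nor any
component of the shadow sequence converges strongly.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $\Gamma_k:=\sum_{l<k}\varepsilon_l$, so that $\Gamma_k\to\infty$. For
$j\geq1$, let $t_j$ be the first $k$ with $\Gamma_k\geq2^j$. Then
$\Gamma_{t_j}<2^j+1$, and hence
$s_j:=\Gamma_{t_{j+1}}-\Gamma_{t_j}\geq2^{j-1}$. Let $r(k):=2$ if
$t_j\leq k<t_{j+1}$ for an odd $j$, and $r(k):=1$ otherwise. With
$\gamma:=1/(2L_0)$, the laws
\begin{equation}
\mu_k(\sigma):=\frac1{n!}+\gamma\varepsilon_k\nu_{r(k)}(\sigma)
\end{equation}
satisfy (i).

Let $J$ be even and so large that the weights
$\omega_i:=\pi/(2\gamma\tau s_{J+i})\leq C2^{-J-i}$ lie in $(0,1]$. Consider the
subspaces \eqref{e:spaces}. There is a unique sequence $(w_k)_\kkk$ of unit
vectors such that
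\begin{equation}
w_{t_J}=e_0\quad\text{and}\quad
(\forall\kkk)\;\;w_{k+1}=\exp\big(\gamma\varepsilon_k\tau K_{r(k)}\big)w_k.
\end{equation}
Between the times $t_{J+i}$ and $t_{J+i+1}$, the index $r(k)$ is the type of edge
$i$, and this edge is rotated by a total angle of $\pi/2$. By induction,
$w_{t_{J+i}}=e_i$, and $w_k$ lies in edge $i$ for $t_{J+i}\leq k<t_{J+i+1}$. For
these $k$, we have $|w_k|_K\leq C2^{-J-i}$ and $\Gamma_k<2^{J+i+1}$. For $k<t_J$,
we have $|w_k|_K\leq C2^{-J}$ and $\Gamma_k<2^J$. Altogether,
\begin{equation}
(\forall k\geq1)\quad|w_k|_K\leq C\min\{2^{-J},\Gamma_k^{-1}\}.
\end{equation}

Start at $\bz_0:=\iota w_0$ and set $a_k:=1-\scal{p(\bz_k)}{w_k}$. Then $a_0=0$,
and $a_k\geq0$ because $\|p(\bz_k)\|\leq1$. Lemma~\ref{l:imitate}(ii), applied
conditionally on $\sigma_0,\ldots,\sigma_{k-1}$, gives
$|\EE a_{k+1}-\EE a_k|\leq C|w_{k+1}|_K\,\EE\sn{\bz_k}$. By
\eqref{e:ranenergy} and Cauchy-Schwarz,
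\begin{equation}
\sup_k\EE a_k\leq\eta_J:=
C\Big(\sum_{k\geq1}\min\{4^{-J},\Gamma_k^{-2}\}\Big)^{1/2},
\end{equation}
and $\eta_J\to0$ as $J\to\infty$ by dominated convergence. Fatou's lemma and
Markov's inequality show that $\liminf_ia_{t_{J+2i}}<1/2$ with probability at
least $1-2\eta_J$. Note that $w_{t_{J+2i}}=e_{2i}\in X_0$, and that
$\sn{\bz_k}\to0$ almost surely. Hence, by \eqref{e:shadowlarge}, with probability
at least $1-2\eta_J$ no component of the shadow sequence tends to $0$ in norm.

The laws $\mu_k$ do not depend on $J$. We may therefore form the Hilbert direct
sum of these examples over all large even $J$, identify it with $\ell^2$, and let
$x_0$ have the component $2^{-J}w_0$ in the $J$th summand (with the $w_0$
constructed for that $J$). Then $Z=\{0\}$, and the algorithm acts on each summand
separately. If a component of the shadow sequence converges strongly, then by
Proposition~\ref{p:weak} it tends to $0$ in every summand. This event has
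probability at most $\inf_J2\eta_J=0$. The claim about the governing sequence
follows from Lemma~\ref{l:crit}(iii).
\end{proof}

\section{Conclusion}\label{sec:end}

Reshuffling the subspaces never changes the point that Ryu and Malitsky-Tam
splitting find, but it can change the mode of convergence. Conditions
\eqref{e:test1} and \eqref{e:test2} describe exactly which bounds on the
discrepancy and on the bias preserve strong convergence for all subspaces. In
particular, the analogue of Sakai's theorem fails for both algorithms, already
for three subspaces, whereas uniform random reshuffling converges strongly almost
surely.

Two questions remain. First, our thresholds concern classes of schedules. An
individual schedule of large discrepancy may still converge strongly for all
subspaces, as a constant schedule does, and we have no description of all such
schedules. Second, Lemma~\ref{l:key} relies only on the relations \eqref{e:u}
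and on Lemma~\ref{l:seminorm}(i). It would be interesting to know which of the
graph splitting methods studied in \cite{ABCL} have the same two thresholds.

\end{document}
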